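# The Exponent 5/2 for Safe Symmetric Policy Optimization in Fully Decentralized Cooperative MARL

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully decentralized policy optimization looks for updates that all agents can apply at once without lowering the common return. We determine how fast such updates can reach equilibrium in large teams. Consider $N$ agents with $d$ actions each, exact decentralized critics, and values in $[-1,1]$. Call a per-state update *safe* if its simultaneous use never lowers the return of a cooperative matrix game.

For small $\epsilon$ and $N\ge\epsilon^{-3/2}$, we construct a Markov game and an initial policy that are hard for every learner that uses safe updates and has no agent identities or private coins. Each such learner needs $\Omega(|S|\epsilon^{-5/2}\log N)$ iterations to bring all one-step advantages down to $\epsilon$. A learner in this class, which cycles the coefficient of a total-variation-type penalty, needs only $O(|S|\epsilon^{-5/2}\log(Nd)\log^{5/2}(1/\epsilon))$. From the uniform policy, $\log(Nd)$ can be replaced by $\log(d/\epsilon)$, which improves the known $N$-independent rate $\tilde O(\epsilon^{-4})$. Private coins lower the optimal exponent from $5/2$ to $2$.

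## 1 Introduction

In independent learning, every agent of a team runs the same algorithm on its own policy and critic. The main difficulty is that individually good updates can be harmful together. The paper *f-Divergence Policy Optimization in Fully Decentralized Cooperative MARL*, cited below as [TVPO], addresses this with the update

$$\pi^i_{t+1}(\cdot|s)=\arg\max_p\ \langle p,Q_i^{\pi_t}(s,\cdot)\rangle-\omega D_f\big(p\,\|\,\pi^i_t(\cdot|s)\big).\tag{1}$$

It chooses total variation for $D_f$, aiming at monotonic improvement and convergence, and argues that tighter penalties allow more progress. It gives no rate.

We ask how far this program can go when the divergence, the coefficient and even the form of the update are free. For large teams, the answer is $|S|\epsilon^{-5/2}\log N$ iterations, up to a factor $\log^{5/2}(1/\epsilon)$. The table uses the definitions of Section 3 and writes $\ell=\lceil\log_2(1/\epsilon)\rceil$. The lower bounds are for small $\epsilon$.

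| Safe learner, initial policy | Lower bound | Upper bound |
|---|---|---|
| Symmetric, arbitrary | $\lvert S\rvert\epsilon^{-5/2}\log N$, if $N\ge\epsilon^{-3/2}$ | $\lvert S\rvert\epsilon^{-5/2}\ell^{5/2}\log(Nd)$ |
| Symmetric, uniform | $\lvert S\rvert\epsilon^{-5/2}\log\min\{N,d\}$, if also $d\ge1/\epsilon$ | $\lvert S\rvert\epsilon^{-5/2}\ell^{5/2}\log(d/\epsilon)$ |
| Private coins, arbitrary (matrix games) | $\epsilon^{-2}\log N$, if $N\ge1/\epsilon$ | $\epsilon^{-2}\log N\log(Nd)$, expected |

In the first two rows the bounds match up to $\ell^{5/2}$ whenever $d\le N^{O(1)}$.

The lower bound rests on a speed limit. A safe update needs about $\epsilon^{-1}\log N$ iterations to bring into use a discarded action with advantage $\epsilon$. Our game forces $\epsilon^{-3/2}$ such waits at each state, one after another. The upper bound shows that a suitable schedule of coefficients gains nearly $\epsilon^{3/2}$ per wait until it finds an equilibrium.

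## 2 Related Work

**Fully Decentralized Learning.** DPO (Su & Lu, 2022) and [TVPO] derive independent updates from lower bounds on the joint improvement. Our lower bound uses only the improvement property itself, so it applies to every safe update however it was derived. Ackermann et al. (2009) study concurrent imitation that avoids overshooting in congestion games. They obtain a time logarithmic in $N$ for satisfying most agents, whereas we must satisfy all of them.

**Rates in Potential Games.** Suppressing horizon and distribution-mismatch factors, projected Q-ascent takes $O(Nd/\epsilon^2)$ iterations (Ding et al., 2022). Natural policy gradient takes $O(\sqrt N/(c\epsilon^2))$, where $c$ depends on the trajectory and can be very small (Alatur et al., 2024). The best $N$-independent rate that we know is $\tilde O(\epsilon^{-4})$, proved by Cen et al. (2022) for cooperative matrix games from the uniform policy. They ask about better dependence on $\epsilon$ and about Markov games. With a different algorithm, we obtain both in the cooperative case.

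**Lower Bounds.** Exponential lower bounds are known for regret matching and follow-the-regularized-leader (Anagnostides et al., 2025, 2026). These concern particular algorithm families. ***Our bound holds for all symmetric safe learners and is attained within that class up to logarithmic factors.***

**Techniques.** Chains of successively activated variables are standard in optimization lower bounds (Carmon et al., 2020). Symmetric play has been used before to turn a multilinear payoff into a nonlinear objective (Ghosh & Hollender, 2024). Our update combines the positive-part map of Nash (1951), multiplicative growth, and the mixing step of Kakade & Langford (2002). An improvement bound with an $N$-independent step size appears in Cen et al. (2022). The trapezoid inequality that we use also appears in nonconvex acceleration (Marumo & Takeda, 2024).

## 3 Preliminaries

**Cooperative Markov Game.** There are $N\ge2$ agents, each with actions $\{1,\dots,d\}$, $d\ge2$. The state space $S$ is finite and the discount factor is $\gamma\in[0,1)$. We scale the common reward so that $|r|\le1-\gamma$. Then $V^\pi$ and $Q^\pi$ lie in $[-1,1]$ for every product policy $\pi$. A *matrix game* has one state and $\gamma=0$, and we write $J(\pi)$ for its return.

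**Fully Decentralized Critic.** Agent $i$ observes $Q_i^\pi(s,a)=\mathbb E_{a_{-i}\sim\pi^{-i}}Q^\pi(s,a,a_{-i})$ exactly. Put

$$A_i^\pi(s,a)=Q_i^\pi(s,a)-V^\pi(s),\qquad \operatorname{gap}(\pi)=\max_{s,i,a}A_i^\pi(s,a).$$

In a matrix game this is the usual Nash gap. In general, the largest gain from a unilateral deviation, over all starting states, lies between $\operatorname{gap}(\pi)$ and $\operatorname{gap}(\pi)/(1-\gamma)$.

**Safe Independent Learning.** An *operator* $U$ maps a distribution $p$ on $d$ actions and a vector $q\in[-1,1]^d$ to a new distribution. It is *safe* for $N$ agents if, in every $N$-agent matrix game and from every $\pi$, replacing all $\pi^i$ by $U(\pi^i,Q_i^\pi)$ does not lower $J$.

In a *safe learner*, each agent chooses a safe operator $U$ at each iteration and state, and sets

$$\pi^i_{t+1}(\cdot|s)=U\big(\pi^i_t(\cdot|s),Q_i^{\pi_t}(s,\cdot)\big).$$

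The learner is *symmetric* if agents whose policies and critics have coincided so far choose the same operators. The choice may depend on $N$, $\epsilon$, the time, the agent's history and shared randomness. Any instance of (1) with common tie-breaking that improves monotonically in all cooperative games is a symmetric safe learner. So is any common rule that adapts $f$ and $\omega$ among safe choices.

**Remark.** We do not rely on Theorem 4.6 of [TVPO], whose stated coefficient is not safe. For $N=2$ in our scaling it is $\omega=1$. In the game with payoff rows $(-\frac12,1)$ and $(1,-1)$, started at the first diagonal entry, the update alternates between the two diagonal entries. The proof there needs the penalty $\omega\sum_iD_{\rm TV}$, while the update controls only $\frac\omega N\sum_iD_{\rm TV}$.

## 4 The Iteration Complexity of Safe Independent Policy Optimization

We first prove the lower bound, then give the algorithm, and finally show that symmetry is needed for the exponent $5/2$. The proofs are in Appendix A.

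### 4.1 A Lower Bound for All Symmetric Safe Learners

An operator must remain safe when many agents have the same policy and critic. Placing such agents in two coalitions that play a $2\times2$ game gives the following restriction.

**Lemma 4.1 (speed limit).** *Let $U$ be safe for $N$ agents, and let $x=p(1)\le1/2$. Suppose $q(1)=v+g$ and $q(a)=v$ for $a\neq1$, where $|v|\le1/4$ and $|g|\le1/32$. Then $x'=U(p,q)(1)$ satisfies*

$$x'\le x+128\max\{g,0\}\max\{x,1/N\}.$$

We now construct the hard game. Put $\mu=200\sqrt\epsilon$ and $K=\lfloor10^{-6}\mu^{-3}\rfloor$. Form $K$ groups of three agents, which is possible when $N\ge\epsilon^{-3/2}$. The remaining agents have no effect. Let $X_{k,j}$ indicate that agent $j$ of group $k$ plays action 1, and define

$$Y_k=\frac{X_{k,1}+X_{k,2}+X_{k,3}}{3\mu},\qquad C_k=\frac{X_{k,1}X_{k,2}X_{k,3}}{\mu^3},$$

$$F=\mu^3\left[\sum_{k=1}^{K-1}Y_kY_{k+1}-\sum_{k=1}^K\Big(\frac{Y_k}{100}+\frac{C_k}{3}\Big)\right].$$

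Let $\bar F$ be $F$ clipped to $[-2,2]$. Take $\gamma=1/2$ and states $\bot,0,1,\dots,H$.

- State $\bot$ is absorbing and pays $0$.
- State $0$ pays $K\mu^3/16$ and leads to $\bot$.
- State $s\ge1$ pays $\bar F/16$. It leads to $s-1$ with probability $2Y_1/K$, and otherwise to $\bot$.

For small $\epsilon$ these are valid probabilities. Also $|r|\le1/8$, so $|Q^\pi|\le1/4$. Write $\sigma(s)=16V^\pi(s)/(K\mu^3)$. Then $\sigma(0)=1$, and

$$Q^\pi(s,\boldsymbol a)=\tfrac1{16}\big[\bar F+\mu^3\sigma(s-1)Y_1\big]\qquad(s\ge1).\tag{2}$$

Call $\pi$ *regular* if, at each $s\ge1$, the agents of each group $k$ play action 1 with a common probability $\mu y_k(s)$, where $y_k(s)\le2.1$. Set $y_0(s)=\sigma(s-1)$ and $y_{K+1}(s)=0$. Let $g_k(s)=Q_i^\pi(s,1)-Q_i^\pi(s,2)$ for $i$ in group $k$.

**Lemma 4.2.** *For small $\epsilon$, every regular policy satisfies, at each $s\ge1$,*

$$g_k=\frac{\mu^2}{48}\big(y_{k-1}+y_{k+1}-y_k^2-0.01+\xi_k\big),\tag{3}$$

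$$\sigma(s)=\frac1K\sum_{k=1}^K\Big(y_{k-1}y_k-\frac{y_k^3}{3}-0.01y_k\Big)+\xi,\tag{4}$$

*with $|\xi_k|,|\xi|\le0.001$. Moreover, $\sigma(s)\le2$.*

By (3), a group wants to raise its probability only after a neighbor has done so. The cubic term then stops it at order $\mu$, so each group earns only order $\mu^3$. By (4), a state starts this process only after the preceding state has completed a fixed fraction of it.

**Theorem 4.3.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, $N\ge\epsilon^{-3/2}$, $d\ge2$ and $H\ge1$. In the game above, which has $H+2$ states, every symmetric safe learner has $\operatorname{gap}(\pi_t)>\epsilon$*

*(a) for all $t<cH\epsilon^{-5/2}\log N$, if every agent initially plays action 2;*

*(b) for all $t<cH\epsilon^{-5/2}\log\min\{N,d\}$, if $d\ge1/\epsilon$ and the initial policy is uniform.*

*The bounds with $H=1$ also hold in a matrix game.*

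The game does not depend on the learner. Taking $N=\lceil\epsilon^{-3/2}\rceil$ shows that no symmetric safe learner has a rate $O(N^{1/3}\epsilon^{-2})$ from all initial policies, even in two-action matrix games.

### 4.2 Cyclic Total Variation Policy Optimization

Let $\mathbf 1_a$ be the point mass at $a$. Fix a floor $\tau\in(0,1/d]$ and a coefficient $\omega\ge0$. With $A(a)=q(a)-\langle p,q\rangle$, define

$$\alpha_a=\frac{p(a)+\tau}{10}\big(A(a)-\omega\big)_+,\qquad U_\omega(p,q)=p+\sum_a\alpha_a(\mathbf 1_a-p).\tag{5}$$

Since $\sum_a\alpha_a\le2/5$, the output $p'$ is a distribution. Among nonnegative weights, those in (5) maximize

$$\langle p',q\rangle-\omega\sum_a\alpha_a-5\sum_a\frac{\alpha_a^2}{p(a)+\tau}.$$

The sum $\sum_a\alpha_a$ bounds $D_{\rm TV}(p'\|p)$, so $\omega$ plays the role of the total variation coefficient. The quadratic term provides safety, which leaves $\omega$ free to be small.

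The *$\rho$-trembling version* of a game replaces each chosen action, independently with probability $\rho$, by a uniform one. We call $\tau$ *admissible* in either of two cases:

- $\tau=1/(Nd)$.
- The game is a $\rho$-trembling version of another game, $0<\rho\le1/2$, and $\tau=\rho/d$.

A floor that is admissible for a Markov game is admissible for each matrix game $Q^\pi(s,\cdot)$.

**Lemma 4.4.** *Let $\tau$ be admissible for a matrix game. Let $\delta^i=\sum_a\alpha_{i,a}(\mathbf 1_a-\pi^i)$, where $\alpha_{i,a}\ge0$ and $\sum_a\alpha_{i,a}\le1/2$. Then*

$$J(\pi+\delta)-J(\pi)\ge\sum_{i,a}\alpha_{i,a}A_i^\pi(a)-9\sum_{i,a}\frac{\alpha_{i,a}^2}{\pi^i(a)+\tau}.$$

Suppose that at iteration $t$ and each state, each agent either applies $U_{\omega_t}$ or stays still. Let $m_t(s)=\sum_{i,a}\alpha_{i,a}$ be the *mass* moved at $s$. For the weights (5), the subtracted term in Lemma 4.4 equals $0.9\sum\alpha_{i,a}(A_i^\pi(a)-\omega_t)$. The gain in the game $Q^{\pi_t}(s,\cdot)$ is therefore at least $\omega_tm_t(s)$. The policy improvement theorem gives

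$$V^{\pi_{t+1}}(s)\ge V^{\pi_t}(s)+\omega_tm_t(s)\qquad\text{for all }s.\tag{6}$$

In particular, $U_\omega$ is safe when $\tau=1/(Nd)$.

**Lemma 4.5.** *Put $L=20(\log(1+1/\tau)+2)$. Suppose agent $i$ applies $U_{\omega_t}$ at $s$ throughout an interval of iterations on which $\sum_tm_t(s)\le1$. Then, for every action $a$,*

$$\sum_t\big(A_i^{\pi_t}(s,a)-\omega_t\big)_+\le L.$$

**The algorithm.** For $\epsilon\le1/2$, set

$$\ell=\lceil\log_2(1/\epsilon)\rceil,\qquad\kappa=\frac{\epsilon}{4\ell},\qquad B=\Big\lceil\frac{8L}{\kappa}\Big\rceil,\qquad\omega^{(j)}=\frac\epsilon4+j\kappa.$$

A *cycle* consists of $2\ell$ blocks of $B$ iterations, with levels $1,2,\dots,\ell,\ell,\dots,2,1$. In a block of level $j$, every agent applies $U_{\omega^{(j)}}$ at every state. The algorithm repeats this cycle.

The reason for the schedule is as follows. While the total mass is well below $\sqrt\kappa$, the return is nearly quadratic along the path. Its increase between the two blocks of level $j$ is then determined by the advantages in those blocks, and is at most about $\omega^{(j)}$ per unit of mass. Mass moved at higher levels earns strictly more, so it can be only a fraction of the total. Hence the mass shrinks geometrically toward the middle of the cycle.

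**Proposition 4.6.** *Let $\tau$ be admissible. If no state value rises by more than $\epsilon\sqrt\kappa/100$ during a cycle, then the policy at the midpoint of that cycle has gap at most $\epsilon$.*

**Theorem 4.7.** *Let $\epsilon\le1/2$. There are symmetric safe learners that, in every cooperative Markov game, visit a policy with gap at most $\epsilon$ within*

*(a) $O\big(|S|\epsilon^{-5/2}\ell^{5/2}\log(Nd)\big)$ iterations from any initial policy;*

*(b) $O\big(|S|\epsilon^{-5/2}\ell^{5/2}\log(d/\epsilon)\big)$ iterations from the uniform policy.*

*The constants are absolute. In both cases every state value is nondecreasing, and the policies converge to a policy with gap at most $\epsilon$.*

### 4.3 The Role of Symmetry

In the hard game, the three agents of a group obstruct one another because they move together. Private coins let one of them move alone.

**Proposition 4.8.** *(a) For $\epsilon\le1/2$, a safe learner with private and shared coins improves all state values monotonically and reaches gap at most $\epsilon$, from any policy, in $O(|S|\epsilon^{-2}\log N\log(Nd))$ expected iterations.*

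*(b) For small $\epsilon$ and $N\ge1/\epsilon$, there are a matrix game and an initial policy from which every safe learner, symmetric or not, needs $\Omega(\epsilon^{-2}\log N)$ iterations.*

Thus, in large matrix games, the symmetry built into (1) costs a factor $\epsilon^{-1/2}$, up to logarithms.

## 5 Conclusion and Limitations

For large teams, no safe choice of divergence or coefficient gives symmetric independent learning a better exponent than $5/2$. A cyclic total-variation-type penalty attains that exponent with monotonic improvement and convergent policies.

A factor $\log^{5/2}(1/\epsilon)$ remains between the bounds. Theorem 4.3 requires $N\ge\epsilon^{-3/2}$, has very small unoptimized constants, and does not address the dependence on the discount factor. It does not cover learners that use unsafe operators, such as the practical version of TVPO. The upper bounds assume exact tabular critics, and we report no experiments.

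## References

[TVPO] Anonymous. f-Divergence policy optimization in fully decentralized cooperative MARL. Double-blind submission.

H. Ackermann, P. Berenbrink, S. Fischer, and M. Hoefer. Concurrent imitation dynamics in congestion games. *PODC*, 2009.

P. Alatur, A. Barakat, and N. He. Independent policy mirror descent for Markov potential games: Scaling to large number of players. arXiv:2408.08075, 2024.

I. Anagnostides, E. Tewolde, B. H. Zhang, I. Panageas, V. Conitzer, and T. Sandholm. Convergence of regret matching in potential games and constrained optimization. arXiv:2510.17067, 2025.

I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.

R. Bar-Yehuda, O. Goldreich, and A. Itai. On the time-complexity of broadcast in multi-hop radio networks. *Journal of Computer and System Sciences*, 1992.

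Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

S. Cen, F. Chen, and Y. Chi. Independent natural policy gradient methods for potential games: Finite-time global convergence with entropy regularization. arXiv:2204.05466, 2022.

D. Ding, C.-Y. Wei, K. Zhang, and M. Jovanović. Independent policy gradient for large-scale Markov potential games. arXiv:2202.04129, 2022.

A. Ghosh and A. Hollender. The complexity of symmetric bimatrix games with common payoffs. *WINE*, 2024.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

N. Marumo and A. Takeda. Parameter-free accelerated gradient descent for nonconvex minimization. *SIAM Journal on Optimization*, 2024.

J. Nash. Non-cooperative games. *Annals of Mathematics*, 1951.

K. Su and Z. Lu. Decentralized policy optimization. arXiv:2211.03032, 2022.

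# Appendices

## A Proofs

### A.1 Proof of Lemma 4.1

Put $z=\max\{x,1/N\}\le1/2$ and $n=\lfloor1/(2z)\rfloor$. Then $2n\le N$, $n\ge1/(4z)$ and $(1-x)^n\ge1/2$. Let $u(y)=1-(1-y)^n$ and $h=g/(1-x)^{n-1}$, so that $|h|\le2|g|$.

Take two disjoint coalitions of $n$ agents. Let $Z_b$ be the indicator that some member of coalition $b$ plays action 1, minus $u(x)$. Consider the payoff

$$R=v+gx+h(Z_1+Z_2)-\tfrac12Z_1Z_2.$$

It satisfies $|R|\le\frac14+\frac1{64}+\frac18+\frac12<1$.

Suppose everyone plays $p$. Then $Z_1,Z_2$ are independent with mean zero. For a member $i$ of coalition $b$,

$$\mathbb E[Z_b\mid a_i=1]=(1-x)^n,\qquad\mathbb E[Z_b\mid a_i=a]=-x(1-x)^{n-1}\quad(a\ne1).$$

So every member has critic exactly $q$, and moves to probability $x'$. With $w=u(x')-u(x)$, the return changes by $2hw-w^2/2$. This is nonnegative by safety.

If $x'\le x$ we are done. Otherwise $0<w\le4h$, so $g>0$ and $w\le8g\le1/4$. Hence $(1-x')^n=(1-x)^n-w\ge1/4$. Concavity of $u$ gives

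$$8g\ge w\ge n(1-x')^{n-1}(x'-x)\ge\frac{x'-x}{16z}.\qquad\square$$

### A.2 Proof of Lemma 4.2

The three kinds of terms in $F$ have absolute values at most $\mu$, $\mu^2$ and $1/3$. Under a regular policy, $\mathbb EY_k=y_k$ and $\mathbb EC_k=y_k^3$. The expected absolute values of all terms therefore sum to at most

$$K\mu^3(4.41+0.021+3.087)\le8K\mu^3\le8\cdot10^{-6}.$$

The terms involving groups $k-1,k,k+1$ sum to at most $1+4\mu+3\mu^2\le3/2$ in absolute value. Let $E_k$ be the event that the sum of the other terms exceeds $1/2$ in absolute value. It does not depend on those three groups, and Markov's inequality gives $\Pr(E_k)\le10^{-4}$. Outside $E_k$ we have $\bar F=F$, whatever those groups play.

Changing $X_{k,1}$ from 0 to 1 changes $F$ by

$$D=\frac{\mu^2}3\Big(Y_{k-1}+Y_{k+1}-0.01-\frac{X_{k,2}X_{k,3}}{\mu^2}\Big),$$

where $Y_0=Y_{K+1}=0$. This variable is independent of $E_k$, and $\mathbb E|D|\le9\cdot\mu^2/3$. The change in $\bar F$ lies between $0$ and $D$, and equals $D$ outside $E_k$. Its mean is thus within $0.001\cdot\mu^2/3$ of $\mathbb ED$. Together with (2), this proves (3).

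Next, $|\bar F-F|\le\sum_T|T|\,\mathbb 1\{|F|>2\}$, where $T$ ranges over the terms of $F$. Each $T$ is independent of some $E_k$, and $\{|F|>2\}\subseteq E_k$. So $\mathbb E|\bar F-F|\le8\cdot10^{-4}K\mu^3$, and averaging (2) proves (4).

Finally, argue by induction on $s$, starting from $\sigma(0)=1$. If $y_0\le2$, then $\sum_ky_{k-1}y_k\le4.2+\sum_{k=1}^Ky_k^2$. Since $y^2-y^3/3\le4/3$ for $y\ge0$, we get $\sigma(s)\le4/3+4.2/K+0.001\le2$. $\square$

### A.3 Proof of Theorem 4.3

Let $\bar N=N$ in case (a) and $\bar N=\min\{N,d\}$ in case (b). Put

$$y_*=\frac1{\mu\bar N},\qquad\zeta=0.004,\qquad K_0=\lfloor K/2000\rfloor.$$

Initially $y_k(s)\le y_*$ for all $s,k\ge1$. Since $\bar N\ge1/\epsilon$, for small $\epsilon$ we have $K_0\ge6$ and

$$\zeta/y_*=0.8\sqrt\epsilon\,\bar N\ge\bar N^{1/4}.\tag{7}$$

**Step 1: all iterates are regular.** The game is invariant under permutations within a group. By induction, the agents of a group have the same policies and critics at all times.

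Suppose $\pi_t$ is regular. Since $|y_0|\le4/(K\mu^3)=O(1)$, equation (3) gives $|g_k|=O(\mu^2)$, so Lemma 4.1 applies. Also $g_k\le4.2\mu^2/48$. We obtain two facts about the next iteration.

- (i) If $g_k(s)\le0$, then $y_k(s)$ does not increase.
- (ii) $\max\{y_k(s),y_*\}$ grows by a factor of at most $1+12\mu^2$.

If $y_k>2.05$, then $y_k^2>4.2$, so $g_k<0$ and (i) applies. If $y_k\le2.05$, then (ii) keeps it below $2.1$. Hence $\pi_{t+1}$ is regular.

**Step 2: a regular policy with gap at most $\epsilon$ has $y_{K_0}(H)>\zeta$.** The advantage of action 1 is $(1-\mu y_k)g_k$. So $g_k\le2\epsilon=\mu^2/20000$, and (3) gives

$$y_k^2\ge y_{k-1}-0.02.$$

Suppose $y_0(s)\ge0.1$. Then $y_1,\dots,y_5$ are at least $0.28,\ 0.5,\ 0.69,\ 0.81,\ 0.88$ respectively, and $y_k\ge0.9$ for $6\le k\le K$.

The function $\psi(y,z)=yz-(y^3+z^3)/6$ is concave in each nonnegative variable. Checking corners gives $\psi\ge0.225$ on $[0.9,2.1]^2$. Also $\psi\ge-3.1$ on $[0,2.1]^2$. Therefore

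$$\sum_{k=1}^K\Big(y_{k-1}y_k-\frac{y_k^3}3\Big)=y_0y_1+\sum_{k=2}^K\psi(y_{k-1},y_k)-\frac{y_1^3+y_K^3}6\ge0.225K-20.$$

By (4), $\sigma(s)\ge0.203-20/K\ge0.1$. Since $y_0(1)=1$, induction on $s$ gives $y_{K_0}(H)\ge0.9$.

**Step 3: the groups move in order.** We claim that, for any $s,k\ge1$ and any time $T$:

> $(*)$ If $y_{k-1}(s)\le\zeta$ at all times $t<T$, then $y_j(s)\le y_*$ for all $j\ge k$ and $t\le T$.

This follows by induction on $t$. Both neighbors of each such $j$ are at most $\zeta$, so the bracket in (3) is at most $2\zeta-0.009<0$, and (i) applies.

Order the pairs $(s,k)$ with $1\le s\le H$ and $1\le k\le K_0$ lexicographically. Let $T(s,k)$ be the first time that $y_k(s)>\zeta$, possibly infinite. Let $T'$ be this time for the preceding pair, with $T'=0$ for the first pair. We show that $y_k(s)\le y_*$ for all $t\le T'$.

For the first pair this is the initial condition. For $k\ge2$ it is $(*)$. Now let $k=1$ and $s\ge2$. At times $t<T'=T(s-1,K_0)$, the definition of $T'$ and $(*)$ give $y_j(s-1)\le\zeta$ for all $j\ge K_0$. By (4),

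$$y_0(s)=\sigma(s-1)\le4.41K_0/K+\zeta^2+0.001\le\zeta.$$

So $(*)$ applies again.

**Step 4: counting.** By Step 3, fact (ii) and (7),

$$T(s,k)\ge T'+\frac{\log(\zeta/y_*)}{12\mu^2}\ge T'+\frac{\log\bar N}{48\mu^2}.$$

Summing over the pairs gives

$$T(H,K_0)\ge\frac{HK_0\log\bar N}{48\mu^2}\ge cH\epsilon^{-5/2}\log\bar N.$$

By Step 2, every earlier policy has gap greater than $\epsilon$. The argument holds for each outcome of any shared randomness.

For $H=1$, the table (2) does not depend on $\pi$. The same proof applies to the matrix game with that payoff. $\square$

### A.4 Proof of Lemma 4.4

Let $R$ be the payoff and $\Sigma=\sum_{i,a}\alpha_{i,a}^2/(\pi^i(a)+\tau)$. For a product distribution $\nu$ and families of zero-sum vectors $u^i,v^i$, define

$$\Lambda_\nu(u,v)=\sum_{i\ne j}\sum_{\boldsymbol a}R(\boldsymbol a)\,u^i(a_i)v^j(a_j)\prod_{k\ne i,j}\nu^k(a_k).$$

The function $\lambda\mapsto J(\pi+\lambda\delta)$ has derivative $\sum\alpha_{i,a}A_i^\pi(a)$ at $0$. Its second derivative on $[0,1]$ is $\Lambda_\nu(\delta,\delta)$, where $\nu^i=\pi^i+\lambda\delta^i\ge\pi^i/2$. It suffices to bound this by $18\Sigma$ in absolute value.

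For $u$ vanishing wherever $\nu$ does, let $\|u\|_\nu^2=\sum_{i,a}u^i(a)^2/\nu^i(a)$. Let $\|v\|_1=\sum_{i,a}|v^i(a)|$. Under $\nu$, the variables $h_i=u^i(a_i)/\nu^i(a_i)$ are independent with mean zero. Hence

$$\mathbb E\Big(\sum_{i\ne j}h_ih_j\Big)^2\le2\|u\|_\nu^4,\qquad\mathbb E\Big(\sum_{i:\,i\ne j}h_i\Big)^2\le\|u\|_\nu^2\quad\text{for each }j.$$

With $|R|\le1$, these give $|\Lambda_\nu(u,u)|\le\sqrt2\|u\|_\nu^2$ and $|\Lambda_\nu(u,v)|\le\|u\|_\nu\|v\|_1$. Also $|\Lambda_\nu(v,v)|\le\|v\|_1^2$. Therefore

$$|\Lambda_\nu(u+v,u+v)|\le\sqrt2\big(\|u\|_\nu+\|v\|_1\big)^2.\tag{8}$$

**The case $\tau=1/(Nd)$.** Write $\delta=u+v$, where $u$ collects the summands $\alpha_{i,a}(\mathbf 1_a-\pi^i)$ with $\pi^i(a)\ge\tau$. Split $\Sigma=\Sigma_1+\Sigma_2$ in the same way. Bounding a variance by a second moment gives

$$\|u\|_\nu^2\le2\|u\|_\pi^2\le2\sum_{\pi^i(a)\ge\tau}\frac{\alpha_{i,a}^2}{\pi^i(a)}\le4\Sigma_1.$$

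By Cauchy–Schwarz,

$$\|v\|_1^2\le4\Big(\sum_{\pi^i(a)<\tau}\alpha_{i,a}\Big)^2\le4\cdot2\tau Nd\cdot\Sigma_2=8\Sigma_2.$$

So the right side of (8) is at most $12\sqrt2\,\Sigma\le18\Sigma$.

**The trembling case.** The second derivative equals the corresponding form of the underlying game, at $\bar\nu^i=(1-\rho)\nu^i+\tau$ and in the direction $u=(1-\rho)\delta$. We have $\bar\nu^i\ge(1-\rho)(\pi^i+\tau)/2$.

Put $\alpha_i=\sum_a\alpha_{i,a}$. Then $\delta^i(a)^2\le\alpha_{i,a}^2+\alpha_i^2\pi^i(a)^2$, and Cauchy–Schwarz gives $\sum_i\alpha_i^2\le2\Sigma$. Hence $\|u\|_{\bar\nu}^2\le6\Sigma$. Apply (8) with $v=0$. $\square$

### A.5 Proof of Lemma 4.5

Write $p_t=\pi_t^i(a|s)$ and $e_t=(A_i^{\pi_t}(s,a)-\omega_t)_+\le2$. Let $\alpha_t\le2/5$ be the sum of the agent's weights. By (5),

$$\frac{p_{t+1}+\tau}{p_t+\tau}\ge1-\alpha_t+\frac{e_t}{10}\ge(1-\alpha_t)\Big(1+\frac{e_t}{10}\Big)\ge\exp\Big(\frac{e_t}{20}-2\alpha_t\Big).$$

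The product of the left sides is at most $1+1/\tau$, and $\sum_t\alpha_t\le1$. Taking logarithms proves the claim. $\square$

### A.6 Proof of Proposition 4.6

Let $\Delta=\epsilon\sqrt\kappa/100$. Fix a state $s$ and omit it from the notation. Let $W_j$ be the interval of iterations in the cycle with level at least $j$, and let $M_j=\sum_{t\in W_j}m_t$.

Since $\ell\le1/\epsilon$, we have $\epsilon\le2\sqrt\kappa$. Together with (6) and $\epsilon/4\le\omega_t\le\epsilon/2$, this gives

$$\Delta\le\kappa/50,\qquad M_1\le\sqrt\kappa/25,\qquad\omega_tM_1\le\kappa/25.\tag{9}$$

In particular, Lemma 4.5 applies to the whole cycle. Write $e_{i,a,t}=(A_i^{\pi_t}(s,a)-\omega_t)_+$.

**Freezing the game.** Let $R$ be the table $Q^\pi(s,\cdot)$ at the start of the cycle. Let $J$ be its return and $\tilde A_{i,t}$ its advantages at $\pi_t(\cdot|s)$. By (6), $0\le Q^{\pi_t}(s,\cdot)-R\le\Delta$ throughout the cycle. So $\tilde A_{i,t}$ is within $\Delta$ of $A_i^{\pi_t}(s,\cdot)$. This and Lemma 4.4 give

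$$\tilde A_{i,t}(a)\le\omega_t+\Delta+e_{i,a,t},\qquad J(\pi_{t+1})-J(\pi_t)\ge(\omega_t-\Delta)m_t.\tag{10}$$

**The mass halves at each level.** Fix $j<\ell$. Write $\omega=\omega^{(j)}$ and $w_{i,a}=\sum_{t\in W_j}\alpha_{i,a,t}$. By Lemma 4.5 and averaging, each of the two blocks of level $j$ contains a time $t$ with

$$\sum_{i,a}w_{i,a}e_{i,a,t}\le M_jL/B\le\kappa M_j/8.\tag{11}$$

Call these times $t_1<t_2$, and put $m=\sum_{t_1\le t<t_2}m_t\le M_j$. The interval $[t_1,t_2)$ contains $W_{j+1}$. So (10) gives

$$J(\pi_{t_2})-J(\pi_{t_1})\ge(\omega-\Delta)m+\kappa M_{j+1}.\tag{12}$$

Composing the updates (5) gives

$$\pi^i_{t_2}=(1-\beta_i)\pi^i_{t_1}+\sum_a\beta_{i,a}\mathbf 1_a,\qquad0\le\beta_{i,a}\le\sum_{t_1\le t<t_2}\alpha_{i,a,t},\qquad\beta_i=\sum_a\beta_{i,a}.$$

The displacement can therefore be written from either endpoint:

$$\pi^i_{t_2}-\pi^i_{t_1}=\sum_a\beta_{i,a}(\mathbf 1_a-\pi^i_{t_1})=\sum_a\frac{\beta_{i,a}}{1-\beta_i}(\mathbf 1_a-\pi^i_{t_2}).$$

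Let $\phi(\lambda)$ be the return $J$ when each agent $i$ plays $(1-\lambda)\pi^i_{t_1}+\lambda\pi^i_{t_2}$. The two expressions for the displacement, with (10) and (11), give

$$\max\{\phi'(0),\phi'(1)\}\le\frac{(\omega+\Delta)m+\kappa M_j/8}{1-m}\le\omega m+2\omega m^2+2\Delta m+\frac{\kappa M_j}4.$$

By multilinearity, $|\phi'''|\le(\sum_i\|\pi^i_{t_2}-\pi^i_{t_1}\|_1)^3\le8m^3$. The trapezoid rule for $\int_0^1\phi'$ has error at most $\max|\phi'''|/12\le m^3$. Hence

$$J(\pi_{t_2})-J(\pi_{t_1})\le\omega m+2\omega m^2+2\Delta m+\frac{\kappa M_j}4+m^3.$$

Comparing with (12) and using (9),

$$\kappa M_{j+1}\le M_j\Big(2\omega m+3\Delta+\frac\kappa4+m^2\Big)\le\kappa M_j\Big(\frac2{25}+\frac3{50}+\frac14+\frac1{625}\Big)\le\frac{\kappa M_j}2.$$

It follows that $M_\ell\le2^{1-\ell}M_1\le2\epsilon/25$.

**The midpoint.** Let $t^*\in W_\ell$ be the midpoint, and fix $i,a$. By Lemma 4.5, some $t\in W_\ell$ has $e_{i,a,t}\le\kappa/8$. The agents' total variation distances between times $t$ and $t^*$ sum to at most $M_\ell$. So $|\tilde A_{i,t^*}(a)-\tilde A_{i,t}(a)|\le4M_\ell$. Since $\kappa\le\epsilon/4$,

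$$A_i^{\pi_{t^*}}(s,a)\le\frac\epsilon2+\frac\kappa8+2\Delta+\frac{8\epsilon}{25}\le\epsilon.\qquad\square$$

### A.7 Proof of Theorem 4.7

(a) Run the algorithm with $\tau=1/(Nd)$. It is symmetric, and it is safe and monotone by (6). The sum $\sum_sV^{\pi_t}(s)$ can rise by at most $2|S|$. By Proposition 4.6, at most $200|S|/(\epsilon\sqrt\kappa)$ cycles have a midpoint with gap greater than $\epsilon$. Each cycle has length $2\ell B=O(\ell^2L/\epsilon)$. A good midpoint therefore occurs within $O(|S|\epsilon^{-5/2}\ell^{5/2}L)$ iterations.

By (6), $\sum_tm_t(s)\le8/\epsilon$ for every $s$. The policies thus follow a path of finite length and converge. All but finitely many midpoints have gap at most $\epsilon$, and the gap is continuous. So the limit has gap at most $\epsilon$.

(b) Put $\rho=\epsilon/4$ and $\tau=\rho/d$. Run the algorithm with accuracy $\epsilon/2$ on the $\rho$-trembling game, from the uniform policy. The argument for (a) applies with $L=O(\log(d/\epsilon))$.

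In the original game, the agents execute $\bar\pi^i=(1-\rho)\pi^i+\rho/d$. This policy starts uniform and has the same state values. The critic of the trembling game is

$$(1-\rho)Q_i^{\bar\pi}(s,a)+\frac\rho d\sum_bQ_i^{\bar\pi}(s,b).$$

Each agent can compute it, and it is within $2\rho$ of $Q_i^{\bar\pi}(s,a)$. A gap of at most $\epsilon/2$ in the trembling game thus gives $\operatorname{gap}(\bar\pi)\le\epsilon$.

Each step is an operator on the executed policy and its critic, once we extend it as the identity on distributions with an entry below $\rho/d$. To see that it is safe, average the payoff over the agents with such an entry. Then apply the trembling case of Lemma 4.4, which holds for any number of agents, to the others. $\square$

### A.8 Proof of Proposition 4.8

(a) We isolate one agent with geometric sampling rates, as in radio broadcast protocols (Bar-Yehuda et al., 1992). Take $\tau=1/(Nd)$ and use epochs of $\lfloor4L/\epsilon\rfloor+1$ iterations.

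At the start of an epoch, draw a shared uniform $j\in\{0,\dots,\lceil\log_2N\rceil\}$. At each state, each agent with an advantage greater than $\epsilon$ volunteers independently with probability $2^{-j}$. Volunteers apply $U_{\epsilon/2}$ at that state throughout the epoch, and the others stay still. Values are monotone by (6).

Suppose some state $s$ has $k\ge1$ such agents. If $j=\lceil\log_2k\rceil$, exactly one of them volunteers with probability at least $1/(2e)$. We claim that some state value then rises by more than $\epsilon/4$ during the epoch.

Otherwise, the mass moved at $s$ is at most $1/2$ by (6). The volunteer's critic at $s$ cannot decrease, because the other agents are still there and all values are nondecreasing. Its initially best action therefore keeps an advantage above $3\epsilon/4$ for the whole epoch. This contradicts Lemma 4.5.

At most $8|S|/\epsilon$ epochs produce such a rise. Each epoch that starts with gap greater than $\epsilon$ produces one with conditional probability $\Omega(1/\log N)$. So the expected number of epochs that start with gap greater than $\epsilon$ is $O(|S|\log N/\epsilon)$. Multiplying by the epoch length proves (a).

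(b) Let $K=\lfloor1/(100\epsilon)\rfloor$. Let $X_k$ indicate that agent $k$ plays action 1, and let $x_k$ be its probability. Put $X_0=x_0=1$ and $x_{K+1}=0$. Use the payoff

$$R=\frac1{4K}\sum_{k=1}^KX_k\Big(X_{k-1}-\frac14\Big),$$

and start from $x_1=\dots=x_K=0$. Agent $k$ values action 1 above its other actions by $g_k=(x_{k-1}+x_{k+1}-\frac14)/(4K)$.

By Lemma 4.1 and induction on time, $x_k,\dots,x_K$ remain zero up to and including the first time that $x_{k-1}>1/8$. Afterwards, while $x_k\le1/8$, the quantity $\max\{x_k,1/N\}$ grows by a factor of at most $1+64/K$ per iteration. Hence $x_K\le1/8$ for all $t<(K^2/64)\log(N/8)$, whatever safe operators the agents choose.

If the gap is at most $\epsilon$, then $x_{k-1}\ge1/2$ implies $(1-x_k)/(16K)\le\epsilon$, and so $x_k\ge1/2$. By induction, $x_K\ge1/2$. The gap therefore exceeds $\epsilon$ for $\Omega(\epsilon^{-2}\log N)$ iterations. $\square$
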